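\documentclass[11pt]{llncs}
\usepackage{amsmath,amssymb,bm,fullpage}
\DeclareMathOperator\supp{supp}
\DeclareMathOperator\TR{TR}
\DeclareMathOperator\TRG{TRG}
\DeclareMathOperator\BDG{BDG}
\newcommand{\E}{\mathbb{E}}

\title{A Price for Reinforcing Ranked Objects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A principal spends a budget on raising the scores of some entries in a ranking. Ban and Tennenholtz described the optimal way to do so by parallel chord lines on the c.d.f.\ of the rival scores. We give a short, self-contained proof of their theorem, from one supporting line and one monotone function, with no regularity assumption on the c.d.f.

As in the original argument, entries are divisible. We assume that the budget is too small to outrank every rival, and we amend the published wording at collinear scores and at points of non-differentiability. Examples show that the statement is false without these provisions. For indivisible entries, we obtain the same conclusions at every budget that the Basic Algorithm of Ban and Tennenholtz spends exactly.
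\end{abstract}

\section{Introduction}

Say you own two guesthouses, with 10 recommendations each, on a site where your two rivals have 20 and 40. You can afford 40 more recommendations, and ties go your way. An even split wins two of the four comparisons with your rivals. Bringing one guesthouse to 20 and the other to 40 wins three. How can you tell that nothing is better?

Put a price on recommendations, of one win per twenty. At this price no score shows a profit, and the scores 20 and 40 break even. So your 60 recommendations cannot yield more than three wins. The price lets you examine each guesthouse on its own.

Ban and Tennenholtz \cite{BT} studied this question for general rival scores. Their main result \cite[Theorem 1]{BT} says that an optimal reinforcement acts on disjoint segments of scores, and that over each segment the rivals' c.d.f.\ stays under a \emph{chord line}, which it touches wherever an entry ends up. All these lines have the same gradient $\alpha$. Their proof exchanges small masses among four scores, compares the resulting chords, takes limits to reach tangents, and deduces collinearity. The choice of one $\alpha$ for all segments is left implicit, and the exchange at scores that carry no atom is sketched in a footnote.

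We obtain $\alpha$ first, as the price of the budget. Each entry then moves to its most profitable score (Proposition \ref{price}), and so the top of a segment is at least as profitable as any score from its bottom upward (Proposition \ref{top}). The theorem is a reading of these two facts. There is no exchange of masses and no comparison of chords, and discrete and continuous distributions need no separate treatment.

The theorem cannot be proved exactly as printed. It is stated for indivisible entries, for which it is false, whereas its proof moves arbitrarily small fractions of an entry. We prove it for divisible entries, and for indivisible ones at the budgets of Corollary \ref{integral}. Its wording also fails at collinear scores and where the c.d.f.\ is not differentiable, and it can fail when the budget suffices to outrank everyone. Section \ref{amend} justifies each amendment by a counterexample.

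\subsection{Related Literature}

We know of no proof of the chord-line theorem besides that of \cite{BT}, but the ideas we apply to it are not new. Splitting a non-concave allocation problem by a multiplier goes back to Everett \cite{Ev}, whose argument we use in Corollary \ref{integral}, and to Aumann and Perles \cite{AP}.

The closest work is in distributionally robust optimization. Proposition \ref{price} is the analogue, for upward moves, of the optimality condition of Blanchet and Murthy \cite[Theorem 1(b)]{BM}; see also Gao and Kleywegt \cite{GK}. Zhang, Yang and Gao \cite{ZYG} derive the underlying duality from the concavity of the optimal value in the budget, and we find $\alpha$ in the same way.

The running maximum in Proposition \ref{top} is the device behind Riesz's rising sun lemma \cite{Ri}. Yang and Yang \cite{YY} use such monotone envelopes to optimize under stochastic dominance. We invoke no result from any of these works.

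Section \ref{problem} states the problem and Section \ref{method} sets up the method. The proof is in Section \ref{analysis}, and Section \ref{discussion} concludes.

\section{The Problem}
\label{problem}

The principal supports $n$ entries with scores $0<r_1\le\dots\le r_n$. Let $\bm a$ be the score of a uniformly chosen one. The rival scores, or \emph{complement}, are described by an arbitrary positive random variable $\bm c$, with c.d.f.\ $F$.

A \emph{plan} gives each entry $i$ a random final score $A_i\ge r_i$. We denote by $\bm A$ both the plan and the final score of a uniformly chosen entry. Its \emph{cost} is $\E[\bm A]-\E[\bm a]$. It is \emph{integral} if every $A_i$ is constant, so that no entry is divided. The c.d.f.'s before and after reinforcement satisfy
\begin{equation}
\label{gap}
F_{\bm a}(x)-F_{\bm A}(x)=\frac1n\sum_{i=1}^n\Pr[r_i\le x<A_i],
\end{equation}
so $\bm A$ stochastically dominates $\bm a$. Conversely, every distribution that dominates $\bm a$ comes from a plan: let $A_i$ be its quantile at a uniform level in $(\frac{i-1}{n},\frac in)$. Plans therefore express the dominance constraint of \cite{BT}. Our results hold for every plan that represents a given distribution.

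With $\bm c$ independent of $\bm A$, the principal's utility is
\[
U(\bm A,\bm c):=\Pr[\bm A\ge\bm c]-\Pr[\bm A<\bm c]=2\,\E[F(\bm A)]-1 .
\]

\begin{problem}[Reinforcement of Divisible Entries]
\label{prob}
Given a budget $p>0$ per entry, maximize $\E[F(\bm A)]$ over all plans of cost at most $p$.
\end{problem}

\section{Method}
\label{method}

\subsection{Synopsis}

For a price $\alpha>0$, define the \emph{profit} of a score, and the best profit within reach of it, by
\[
g(x):=F(x)-\alpha x,\qquad M(x):=\sup_{t\ge x}g(t).
\]
The function $M$ is non-increasing and $M\ge g$. Since $F$ is a c.d.f., $g$ is right-continuous and upper semicontinuous, and $g(x)\to-\infty$ as $x\to\infty$. In particular, every set $\{x\ge r: g(x)\ge v\}$ is compact.

\begin{definition}[Priced plans]
A plan is \emph{$\alpha$-priced} if $g(x)=M(r_i)$ for every $i$ and every $x$ in the closed support $\supp(A_i)$.
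\end{definition}

The \emph{chord line} of a score $y$ is $x\mapsto F(y)+\alpha(x-y)$. The c.d.f.\ is on or below this line at $x$ exactly when $g(x)\le g(y)$, and we say that $x$ is \emph{on} the line when $g(x)=g(y)$. Statements about chord lines are thus comparisons of profits.

\subsection{Preliminaries}

We put the vocabulary of \cite{BT} in these terms.

\begin{definition}[Segments and targets]
A \emph{reinforced segment} is a maximal interval of the set $\mathcal R(\bm A):=\{x:F_{\bm a}(x)>F_{\bm A}(x)\}$. A score $y$ is a \emph{target score} if $y\in\supp(A_i)$ for some entry with $r_i<y$.\footnote{In \cite{BT} a target is a score at which the density or the atom grows. A general plan has neither, so we use supports. Theorem \ref{main} also gives the growth of the atom for integral plans and in the absence of collinearity.}
\end{definition}

\begin{definition}[Traces and candidates]
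The \emph{trace} of $w$ is $\TR_\alpha(w):=\sup\{x\in(0,w):g(x)=g(w)\}$, with $\sup\emptyset=0$. The \emph{$\alpha$-segment} of $w$ is $[\TR_\alpha(w),w)$. A \emph{candidate} is a local maximizer of $g$. The set $\TRG_\alpha$ consists of the candidates that lie in $(\TR_\alpha(w),w)$ for no candidate $w$.
\end{definition}

This is the description of candidates, and of those the Basic Algorithm retains, given in Notes 3 and 4 of \cite[Section 3.4]{BT}. The next lemma serves only to connect profits with $\TRG_\alpha$.

\begin{lemma}
\label{dict}
If $g(z)=M(z)$, then $\TR_\alpha(w)\ge z$ for every candidate $w>z$. Hence, if $g(z)=M(l)$ for some $l<z$, then $z\in\TRG_\alpha$.
\end{lemma}

\begin{proof}
Since $w$ is a local maximizer, there is $s\in(z,w)$ with $g(s)\le g(w)\le g(z)$. Let $u$ be the largest point of $[z,s]$ with $g(u)\ge g(w)$. Then $g(u)=g(w)$, by the choice of $s$ if $u=s$ and by right-continuity otherwise. So $\TR_\alpha(w)\ge u\ge z$. In the second claim, $z$ is a candidate and $g(z)=M(z)$, so the first claim applies. \qed
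\end{proof}

\section{Analysis and Proof}
\label{analysis}

\subsection{Analysis of Divisible Entries}

\begin{proposition}
\label{price}
A maximal solution $\bm A$ of Problem \ref{prob} with $U(\bm A,\bm c)<1$ is $\alpha$-priced for some $\alpha\in(0,\infty)$.
\end{proposition}

\begin{proof}
For $b\ge0$, let $V(b)$ be the supremum of $\E[F(\bm B)]$ over plans $\bm B$ of cost at most $b$. Mixing two plans averages their costs and their values, so $V$ is concave. It therefore has a supporting line at the interior point $p$:
\[
V(b)\le V(p)+\alpha(b-p)\qquad\text{for all } b\ge0 .
\]
Raising every entry by $b$ shows that $V(b)\ge F(b)\to1$ as $b\to\infty$. Since $V(p)=\E[F(\bm A)]<1$, this forces $\alpha>0$.

A plan $\bm B$ of finite cost $b$ has $b-p\le\E[\bm B]-\E[\bm A]$. So
\[
\E[F(\bm B)]\le V(b)\le\E[F(\bm A)]+\alpha\big(\E[\bm B]-\E[\bm A]\big),
\]
that is, $\E[g(\bm B)]\le\E[g(\bm A)]$. Let $\bm B$ be $\bm A$ with $A_i$ replaced by a constant $t\ge r_i$. We get $g(t)\le\E[g(A_i)]$, and hence $M(r_i)\le\E[g(A_i)]$. But $g(A_i)\le M(r_i)$ always. So $A_i$ lies almost surely in the compact set $\{x\ge r_i:g(x)=M(r_i)\}$, which must then contain its support. \qed
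\end{proof}

\begin{proposition}
\label{top}
In an $\alpha$-priced plan, every reinforced segment has the form $[l,y)$, where $y\in\supp(A_i)$ for some entry with $r_i\in[l,y)$, and $g(y)=M(l)$.
\end{proposition}

\begin{proof}
The supports are compact, so let $y_i:=\max\supp(A_i)$. By \eqref{gap},
\begin{equation}
\label{union}
\mathcal R(\bm A)=\bigcup_{i=1}^n\,[r_i,y_i).
\end{equation}
A reinforced segment is therefore an interval $[l,y)$ that is the union of some non-empty $[r_i,y_i)$, one of which has $y_i=y$. For every $i$,
\[
M(r_i)=g(y_i)\le M(y_i)\le M(r_i),
\]
so the monotone function $M$ is constant on $[r_i,y_i]$, with value $g(y_i)$. The interval $[l,y]$ is a finite union of such closed intervals, so $M$ is constant on it, with value $g(y)$. \qed
\end{proof}

We can now read off the theorem. The items are numbered as in \cite{BT}.

\begin{theorem}
\label{main}
Let $\bm A$ be a maximal solution of Problem \ref{prob} with $U(\bm A,\bm c)<1$. There is one gradient $\alpha\in(0,\infty)$ for which every reinforced segment has the form $R=[l,y)$, with $y$ a target score in $\TRG_\alpha$, and has the following properties. Here $Z$ is the set of scores in $[l,y]$ that are on the chord line of $y$.
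\begin{enumerate}
\item\label{i1} Each score in $R\setminus Z$ lies in the $\alpha$-segment of the next-higher score of $Z$, and that score is in $\TRG_\alpha$.
\item\label{i2} $F$ is on or below the chord line of $y$ throughout $[l,\infty)$.
\item\label{i3} $F'_+(y)\le\alpha\le F'_-(y)$, for whichever one-sided derivatives exist. If $F$ is differentiable at $y$, then $F'(y)=\alpha$.
\item\label{i4} Every $x\in R\cap\supp(\bm A)$ is in $Z$, that is, $\frac{F(y)-F(x)}{y-x}=\alpha$.
\item\label{i5} Every entry that starts in $R$ ends in $Z$. It can remain in place only if it starts on the chord line.
\end{enumerate}
If there is no collinearity, meaning that $Z\cap(l,y)=\emptyset$, then $\TR_\alpha(y)\le l$, and every entry that starts in $R$ off the chord line is reinforced to $y$. In that case, and also whenever $\bm A$ is integral, $\Pr[\bm A=y]>\Pr[\bm a=y]$.
\end{theorem}

\begin{proof}
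By Proposition \ref{price}, $\bm A$ is $\alpha$-priced, and we use nothing else about it. By Proposition \ref{top}, $y$ is a target score and maximizes $g$ on $[l,\infty)$. This is item \ref{i2}, and item \ref{i3} is the first-order condition at this maximum. It also shows that $Z$ is closed and, by Lemma \ref{dict}, that $Z\setminus\{l\}\subseteq\TRG_\alpha$. In particular $y\in\TRG_\alpha$.

For item \ref{i1}, let $z$ be the first point of $Z$ above $x\in R\setminus Z$. No point of $[x,z)$ has profit $g(z)$, so $\TR_\alpha(z)\le x$. For item \ref{i4}, if $x\in R\cap\supp(A_j)$, then $r_j\le x<y$, so $g(x)=M(r_j)\ge g(y)$, and item \ref{i2} gives equality. For item \ref{i5}, if $r_j\in R$, then $y_j\le y$ by \eqref{union}, so $\supp(A_j)\subseteq Z$ by item \ref{i4} and $y\in Z$.

Without collinearity $Z\subseteq\{l,y\}$, and the two stated consequences follow from the definition of the trace and from item \ref{i5}. In that case, or if $\bm A$ is integral, the entry $i$ of Proposition \ref{top} has finite support, so it brings positive mass to $y$. No mass leaves $y$, because $y\notin\mathcal R(\bm A)$. \qed
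\end{proof}

\subsection{Analysis of Indivisible Entries}

Given $\alpha$, the Basic Algorithm of \cite{BT} moves the entries in $(\TR_\alpha(z),z)$ to $z$, for each $z\in\TRG_\alpha$, and leaves the others in place. These intervals are disjoint, by the definition of $\TRG_\alpha$. The cost of the resulting plan is denoted $\BDG_\alpha$.

\begin{corollary}
\label{integral}
Let $\alpha>0$, and suppose that some $\alpha$-priced integral plan costs exactly $p$. Then every plan that is maximal among the integral plans of cost at most $p$ satisfies the conclusions of Theorem \ref{main} with this $\alpha$. The hypothesis holds when $p=\BDG_\alpha$.
\end{corollary}

\begin{proof}
Let $\bm B$ be the given plan and $\bm A$ a maximal integral one. Then $\E[F(\bm A)]\ge\E[F(\bm B)]$ and $\E[\bm A]\le\E[\bm B]$, so $\sum_i g(A_i)\ge\sum_i g(B_i)=\sum_i M(r_i)$. As $g(A_i)\le M(r_i)$ for each $i$, the plan $\bm A$ is $\alpha$-priced, and the proof of the theorem applies.

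It remains to check that the algorithm's plan is $\alpha$-priced. Let $z$ be the least maximizer of $g$ on $[r_i,\infty)$. If $z=r_i$, Lemma \ref{dict} shows that the entry is not moved. If $z>r_i$, the lemma gives $z\in\TRG_\alpha$. Moreover $g<g(z)$ on $[r_i,z)$ and, by upper semicontinuity, just to the left of $r_i$. So $\TR_\alpha(z)<r_i$, and the entry is moved to $z$. \qed
\end{proof}

\subsection{Why the Amendments Are Needed}
\label{amend}

Theorem 1 of \cite{BT} is asserted for every maximal integral plan, without the hypothesis $U(\bm A,\bm c)<1$. Its items 2 and 4 are ours. Its items 1 and 5 assert unconditionally that $\TR_\alpha(y)\le l$ and that entries off the chord line go to $y$. Its item 3 asserts equality for each one-sided derivative. The following examples refute each of these stronger claims. (The value $\alpha=\infty$, which \cite{BT} allows, violates item \ref{i2} on any segment.)

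\begin{example}[Indivisibility]
Take one entry at $1$, rivals at $2,3,3$, and $p=1$. The only maximal integral plan moves the entry to $2$, so $R=[1,2)$. Item \ref{i2} requires $\alpha\le\frac13$ at $x=1$ and $\alpha\ge\frac23$ at $x=3$. No chord line satisfies both.
\end{example}

\begin{example}[Collinearity and non-differentiability]
Return to the guesthouses: entries at $10,10$, rivals at $20,40$, and $p=20$. Since $F(x)\le x/40$, the plan $(20,40)$, of value $\frac34$, is maximal with or without integrality. Here $R=[10,40)$, and item \ref{i4} forces $\alpha=\frac1{40}$. Then $\TR_\alpha(40)=20>10$, an entry that starts off the chord line stops short of $40$, and $F'_+(40)=0\ne\alpha$. So the printed items 1, 5 and 3 all fail. The discussion of collinear scores in \cite[Section 3.2]{BT} does allow such plans, in agreement with our items \ref{i1} and \ref{i5}.
\end{example}

\begin{example}[Excess budget]
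Take one entry at $1$, one rival at $2$, and $p=2$. Moving the entry to $3$ is maximal, with or without integrality, and has utility $1$. Item \ref{i2} at $x=2$ requires $\alpha\le0$.
\end{example}

The hypothesis $U(\bm A,\bm c)<1$ loses nothing: when $U(\bm A,\bm c)=1$, all the conclusions still hold provided that some $\alpha>0$ satisfies item \ref{i2} on every segment. Indeed, $F$ then reaches $1$ at a least score $m$, and $\bm A\ge m$ almost surely. For a segment $[l,y)$ we have $y\ge m$, and item \ref{i2} gives $F<1$ on $[l,y)$, so $y=m$. Hence $A_i=\max(r_i,m)$. This score maximizes $g$ on $[r_i,\infty)$, by item \ref{i2} if $r_i<m$, and because $g$ decreases beyond $m$ otherwise. So the plan is $\alpha$-priced.

\section{Discussion}
\label{discussion}

\subsection{Conclusion}

The chord lines of Ban and Tennenholtz are parallel because their gradient is the price of a single budget, and the reinforced segments lie in intervals on which the best profit within reach is constant. Divisibility is used once, to make the optimal value concave in the budget. Without it a price, and with it the chord lines, may fail to exist.

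\subsection{Other Utilities}

Suppose an entry that outranks a fraction $q$ of the complement is worth $\varphi(q)$, where $\varphi$ is continuous and non-decreasing, with $\varphi(0)=0$ and $\varphi(1)=1$. Then $\varphi\circ F$ is again the c.d.f.\ of a positive random variable. Since we assumed nothing more about $F$, Theorem \ref{main} applies with $\varphi\circ F$ in place of $F$, in both its hypothesis and its conclusions.

\end{document}
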